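\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ph}{\Phi_{\rm SD}}
\newcommand{\PLB}{\Phi_{\rm SD}^{\rm LB}}
\newcommand{\Pst}{\Phi_{\rm SD}^{*}}
\newcommand{\Pmin}{\Phi_{\rm SD}^{\min}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}

\title{The asymptotic minimum of the uniform projection criterion under the stratified $L_2$-discrepancy in a prime power base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
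\maketitle

\begin{abstract}
This paper concerns the minimum, over U-type $(n,m,s^p)$ designs, of the criterion $\Ph$ that averages the squared stratified $L_2$-discrepancy over pairs of factors. For every base $s$ and all positive weights, we give an explicit lower bound $\Pst$. It is never smaller than the bound of Liu and Wang (2026), and it is strictly larger precisely when $m/(n-1)$ is below an explicit threshold. For a prime power $s$ and weights satisfying a summability condition, we prove that the minimum of $\Ph$ is $\Pst+o(1/(m+n))$ as $n\to\infty$, uniformly in $m$ and $p$. Under these assumptions, which allow constant weights and Latin hypercube designs with $s^p$ runs, the limit of $n\min\Ph$ is thereby determined for every positive limiting factor-to-run ratio. For prime power bases we also construct infinite families of exactly optimal designs at sizes where the earlier bound cannot be attained.
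\end{abstract}

\section{Introduction}\label{sec1}

In a computer experiment with many inputs, usually only a few inputs turn out to be active. A design should therefore fill the low-dimensional projections of the experimental region well. \citet{SunWangXu19} formalized this requirement by the uniform projection criterion, the mean of the squared centered $L_2$-discrepancy over pairs of factors. A combinatorial route to the same goal is offered by strong orthogonal arrays (SOAs), in particular those of strength $2+$ \citep{HeChengTang18}. The two routes were connected by \citet{ChenTang22} and \citet{SunTang23}, who justified SOAs by decomposing space-filling criteria.

The stratified $L_2$-discrepancy of \citet{TianXu25} measures uniformity directly on nested grids in a base $s$. Recently, \citet{LiuWang26} studied the associated projection criterion $\Ph$ for U-type designs with $n$ runs, $m$ factors and $s^p$ levels. Their main theorem gives an upper bound, which is attained for all parameters, and a lower bound $\PLB$, which is attained exactly by designs whose runs are equidistant in a weighted hierarchical distance. They showed that several algebraic constructions, including those of \citet{TianXu24,TianXu25}, have this property.

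All of these constructions have at least $(n-1)/(s-1)$ factors. With fewer factors, $\PLB$ can be far from the minimum. For example, for large Latin hypercube designs in base $2$ with constant weights, it is negative at every fixed ratio $m/n<2/7$, although $\Ph$ is nonnegative.

In this paper, we replace $\PLB$ by a bound $\Pst$ that is valid for all bases and all positive weights, and we characterize when the improvement is strict (Theorem~\ref{thm1}). Our main result is that the new bound is asymptotically exact. If $s$ is a prime power and the weights satisfy $\sum_i\omega(i)s^{-i}<\infty$, then
\[
\min_D\Ph(D)=\Pst+o\Big(\frac1{m+n}\Big)\qquad(n\to\infty),
\]
uniformly over all $m\ge2$ and all $p$ such that $s^p$ divides $n$ (Theorem~\ref{thm2}). By comparison, at a fixed ratio $m/n$ below the threshold of Theorem~\ref{thm1}, $\PLB$ falls short of the minimum by order $1/n$, which is the order of $\Ph$ for a random design. For prime power $s$, we also obtain infinite families that attain $\Pst$ exactly while $\Pst>\PLB$.

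Several ingredients come from earlier work. In matrix form, $\PLB$ is a bound of the type of \citet{Welch74}, and $\Pst$ corresponds to the minimum frame potential of vectors with prescribed lengths, found by \citet{Casazza06}; see \citet{Massey10} for a version with subspaces. Those results allow arbitrary vectors. Our task is to reach the same value with the contrasts of balanced columns, which are discrete and are tied together across resolutions. For this we use the cyclotomic method of \citet{Wilson72} with Weil's estimate, as in \citet{Buratti09}, character matrices in the style of \citet{Paley33}, and Kronecker sums \citep{Hedayat99}. The main new step is Proposition~\ref{prop2}, which prescribes a separate real redundancy for each resolution.

Section~\ref{sec2} fixes notation. Section~\ref{sec3} states the bound and its asymptotic exactness, and Section~\ref{sec4} gives the constructions. Section~\ref{sec5} compares the two bounds numerically. Section~\ref{sec6} treats the pattern enumerator and designs with few factors, and Section~\ref{sec7} discusses what remains open. The proofs follow in the Supplementary Materials.

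\section{Preliminaries}\label{sec2}

\subsection{Notation}

Let $s\ge2$, $p\ge1$ and $m\ge2$ be integers. A U-type $(n,m,s^p)$ design is an $n\times m$ matrix $D=(x_{ak})$ in which every column contains each element of $\Z_{s^p}=\{0,\ldots,s^p-1\}$ exactly $n/s^p$ times. When $n=s^p$, it is a Latin hypercube design (LHD). Collapsing a column to $s^i$ levels means replacing $x$ by $\lfloor x/s^{p-i}\rfloor$. We put $\delta_i(x,x')=1$ if $x$ and $x'$ agree after this collapsing, and $\delta_i(x,x')=0$ otherwise. An ordered pair of columns is \emph{stratified on the $s^i\times s^j$ grid} if, after collapsing to $s^i$ and $s^j$ levels, all level combinations occur equally often.

We write $\|\cdot\|$ for the Frobenius norm, $J$ for the $n\times n$ matrix of ones, $\Pi=I-J/n$, and $x_+=\max(x,0)$.

\subsection{The stratified discrepancy and the projection criterion}

Let $\omega(0),\ldots,\omega(p)$ be positive weights. By \citet[Theorem~1]{TianXu25}, the squared stratified $L_2$-discrepancy of the projection $D_{kl}$ onto columns $k$ and $l$ is
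\begin{equation}\label{eq:SD}
{\rm SD}^2(D_{kl})=-\Big(\sum_{i=0}^p\frac{\omega(i)}{s^{2i}}\Big)^2+\frac1{n^2}\sum_{a,b=1}^n\ \prod_{h\in\{k,l\}}\ \sum_{i=0}^p\frac{\omega(i)}{s^i}\delta_i(x_{ah},x_{bh}).
\end{equation}
The criterion of \citet{LiuWang26} is
\[
\Ph(D)=\frac{2}{m(m-1)}\sum_{k<l}{\rm SD}^2(D_{kl}).
\]
Its minimum over U-type $(n,m,s^p)$ designs is denoted by $\Pmin$. For $1\le j\le p$, define
\begin{equation}\label{eq:lam}
r_j=s^j-s^{j-1},\qquad \lambda_j=\sum_{i=j}^p\frac{\omega(i)}{s^{2i}},
\end{equation}
so that $\lambda_1>\cdots>\lambda_p>0$. Put $t_1=\sum_jr_j\lambda_j$ and $t_2=\sum_jr_j\lambda_j^2$. The lower bound in \citet[Theorem~2]{LiuWang26} can be written as
\begin{equation}\label{eq:LW}
\PLB=\frac1{m-1}\Big(\frac{m}{n-1}\,t_1^2-t_2\Big),
\end{equation}
since $t_1=A_0-A_1$ and $t_2=B+2C-A_1^2$ in their notation. It is attained if and only if the weighted hierarchical distances
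\begin{equation}\label{eq:dab}
d_{ab}=\sum_{k=1}^m\sum_{i=1}^p\frac{\omega(i)}{s^i}\{1-\delta_i(x_{ak},x_{bk})\},\qquad a\ne b,
\end{equation}
are all equal.

\section{An improved lower bound and its asymptotic exactness}\label{sec3}

For a U-type design, let $Q_{k,i}$ be the $n\times n$ matrix with entries $s^i\delta_i(x_{ak},x_{bk})/n$. It is the orthogonal projection onto the functions of column $k$ collapsed to $s^i$ levels. These spaces are nested, so the matrices $P_{k,j}=Q_{k,j}-Q_{k,j-1}$, $1\le j\le p$, are mutually orthogonal projections of ranks $r_j$. We call the range of $P_{k,j}$ the contrasts of column $k$ at resolution $j$. Set
\[
T_k=\sum_{j=1}^p\lambda_jP_{k,j},\qquad M=M(D)=\sum_{k=1}^mT_k.
\]

\begin{lemma}\label{lem1}
For a U-type $(n,m,s^p)$ design $D$,
\begin{equation}\label{eq:trace}
m(m-1)\Ph(D)=\sum_{k\ne l}\tr(T_kT_l)=\|M\|^2-mt_2.
\end{equation}
\end{lemma}

The bound \eqref{eq:LW} corresponds to $M$ being a multiple of $\Pi$. This is impossible when $mt_1/(n-1)<\lambda_1$, because $M$ has an eigenvalue of at least $\lambda_1$. We therefore truncate the large $\lambda_j$.

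\begin{defi}\label{def1}
For $x\ge0$, $\nu\in\{1,2\}$ and $\alpha>0$, let
\[
t_\nu(x)=\sum_{j=1}^pr_j\min(\lambda_j,x)^\nu,\qquad
\psi(\alpha)=\max_{x\ge0}\Big\{t_1(x)^2-\frac{t_2(x)}{\alpha}\Big\}.
\]
The \emph{truncation level} $\tau=\tau(\alpha)$ is the largest solution $x\ge0$ of $\alpha t_1(x)=x$. The \emph{truncated weights} are
$\tilde\omega(i)=s^{2i}\{\min(\lambda_i,\tau)-\min(\lambda_{i+1},\tau)\}$ for $1\le i\le p$, where $\lambda_{p+1}=0$.
\end{defi}

\begin{theorem}\label{thm1}
Let $s\ge2$ be any integer and let the weights be positive. Let $D$ be a U-type $(n,m,s^p)$ design, and put $\alpha=m/(n-1)$ and $\tau=\tau(\alpha)$.
\begin{itemize}
\item[(i)] We have
\[
\Ph(D)\ \ge\ \Pst:=\frac{\alpha\psi(\alpha)}{m-1}=\frac1{m-1}\sum_{j=1}^pr_j\lambda_j(\tau-\lambda_j)_+ .
\]
\item[(ii)] The inequality $\Pst\ge\PLB$ always holds, and it is strict if and only if $\alpha<\lambda_1/t_1$. Also, $\Pst>0$ if and only if $m(s^p-1)>n-1$.
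\item[(iii)] Suppose that $m(s^p-1)\ge n-1$. Then $\Ph(D)=\Pst$ if and only if the distances \eqref{eq:dab}, computed with $\tilde\omega$ in place of $\omega$, are all equal. In that case every ordered pair of columns is stratified on the $s^j\times s^p$ grid for each $j$ with $\lambda_j\ge\tau$.
\end{itemize}
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm2}
Let $s$ be a prime power, and let $\omega(0),\omega(1),\ldots$ be positive with $\sum_i\omega(i)s^{-i}<\infty$. There is a sequence $\varepsilon_n\to0$, depending only on $s$ and $\omega$, such that
\[
\Pst\ \le\ \Pmin\ \le\ \Pst+\frac{\varepsilon_n}{m+n}
\]
for every $p\ge1$, every multiple $n$ of $s^p$ and every $m\ge2$.
\end{theorem}

The summability condition holds for the exponential weights $\omega(i)=y^i$ with $0<y\le1$, and it is no restriction when $p$ is fixed. Under this condition, $\lambda_j$, $t_\nu$, $\psi$ and $\tau$ are also defined for $p=\infty$.

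\begin{coro}\label{cor1}
Under the assumptions of Theorem~\ref{thm2}, let $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, with $p$ either fixed or tending to infinity. Then
\[
n\Pmin\to\psi(\alpha),\qquad n\PLB\to t_1^2-t_2/\alpha,
\]
where the limits are computed with $p=\infty$ in the second case. The first limit is strictly larger than the second if and only if $\alpha<\lambda_1/t_1$.
\end{coro}

\begin{example}\label{ex1}
Consider LHDs with $n=s^p\to\infty$ and $\omega(i)=y^i$, $0<y\le1$. In the limit, $\lambda_j=(y/s^2)^j/(1-y/s^2)$, and the threshold is $\lambda_1/t_1=(s-y)/\{s(s-1)\}$. Now take $s=2$ and $y=1$, and let $d$ be the least nonnegative integer with $\alpha\ge1/(3\cdot2^d-1)$. Then $\tau=\frac23\,2^{-d}\alpha/\{1-\alpha(2^d-1)\}$, and
\[
\lim n\Pmin=\frac49\cdot\frac{4^{-d}}{1-\alpha(2^d-1)}-\frac{8}{63}\cdot\frac{8^{-d}}{\alpha}.
\]
The bound \eqref{eq:LW} gives only the branch $d=0$, which is the true limit just for $\alpha\ge1/2$.
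\end{example}

\begin{remark}
For $s=2$, $p=1$ and $m=n-1$, we have $\Pmin=\Pst=0$ if and only if a Hadamard matrix of order $n$ exists. An exact evaluation of $\Pmin$ for all parameters would thus decide the Hadamard conjecture.
\end{remark}

\section{Optimal and asymptotically optimal designs under the $\Ph$ criterion}\label{sec4}

In this section, $s$ is a power of a prime $\pi$. Through base-$\pi$ digits, we identify the $s^p$ levels with a coordinate space $\Gamma$ over $\F_\pi$. Collapsing to $s^j$ levels then keeps the first $j\log_\pi s$ coordinates. For $v\in\Gamma\setminus\{0\}$, let $j(v)$ be the least $j$ such that $v$ is supported on these coordinates. Fix a set $\U$ containing one nonzero vector from each one-dimensional subspace of $\Gamma$. Exactly $r_j/(\pi-1)$ vectors $u\in\U$ have $j(u)=j$.

Let $q$ be a power of $\pi$, and let $\Tr:\F_q\to\F_\pi$ be the trace. An injective $\F_\pi$-linear map $f:\Gamma\to\F_q$ defines a column $X_f:\F_q\to\Gamma$ with $q$ runs by
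\begin{equation}\label{eq:col}
v\cdot X_f(z)=\Tr\{zf(v)\}\qquad\text{for all }v\in\Gamma.
\end{equation}
The map $X_f$ is linear and onto, so the column is balanced.

\subsection{Construction of optimal designs using cyclotomic classes}

The first construction takes a few columns $X_f$ and multiplies each $f$ by the elements of a subgroup of $\F_q^*$, modulo $\F_\pi^*$. It reduces the search for optimal designs to a numerical partition problem.

\begin{prop}\label{prop1}
Let $s$ be a power of the prime $\pi$, let $g$ and $e$ be positive integers, and let $x\ge\lambda_p$. Consider the multiset containing $gr_j/(\pi-1)$ copies of $\min(\lambda_j,x)$ for each $1\le j\le p$. Suppose that it can be split into $e$ parts, each with sum $x$. Then, for every sufficiently large power $n$ of $\pi$ with $n\equiv1\pmod{(\pi-1)e}$, there is a U-type $(n,m,s^p)$ design with
\[
m=\frac{g(n-1)}{(\pi-1)e},\qquad \tau=x,\qquad \Ph(D)=\Pst.
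\]
There are infinitely many such $n$ if $\pi\nmid e$.
\end{prop}

\begin{coro}\label{cor2}
Let $s$ be a power of the prime $\pi$ and let $p\ge2$. Let $\rho$ be an integer with $1\le\rho\le\lambda_{p-1}/\lambda_p$ and $\pi\nmid\rho$. For infinitely many $n$ there is an optimal U-type $(n,m,s^p)$ design with
\[
m=\frac{\rho(n-1)}{\rho(s^{p-1}-1)+r_p},\qquad \Ph(D)=\Pst=\frac{(\rho-1)r_p\lambda_p^2}{m-1}.
\]
If $\rho\lambda_p<\lambda_1$, no U-type design of this size attains $\PLB$.
\end{coro}

For constant weights, $\lambda_{p-1}/\lambda_p=s^2+1$. When $p=2$, Theorem~\ref{thm1}(iii) shows that these designs are stratified on all $s\times s^2$ and $s^2\times s$ grids, that is, they are SOAs of strength $2+$.

\subsection{Constructions for arbitrary ratios and run sizes}

At a general ratio, the partition required by Proposition~\ref{prop1} need not exist. We then give each resolution its own subspace of $\mathbb{R}^n$, and spread the $mr_j$ contrasts of resolution $j$ almost evenly over about $mr_j/\rho_j$ dimensions. Theorem~\ref{thm2} requires the redundancies $\rho_j=\max(1,\tau/\lambda_j)$, which are usually not integers.

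\begin{prop}\label{prop2}
Fix a prime power $s$, an integer $p$, and real numbers $\rho_1,\ldots,\rho_p\ge1$. Put $\beta=(\sum_jr_j/\rho_j)^{-1}$. There is a sequence of U-type $(n,m,s^p)$ designs such that
\[
\frac mn\to\beta,\qquad \limsup\frac{\|M\|^2}{n}\le\beta\sum_{j=1}^pr_j\rho_j\lambda_j^2 .
\]
\end{prop}

The run sizes in this sequence are sparse. The next result transfers the performance of any one design to all large run sizes.

\begin{prop}\label{prop3}
Let $D_0$ be a U-type $(n_0,m_0,s^p)$ design. As $n\to\infty$ through all multiples of $s^p$, there are U-type $(n,m,s^p)$ designs with
\[
\frac mn\to\frac{m_0}{n_0},\qquad\limsup\frac{\|M\|^2}{n}\le\frac{\|M(D_0)\|^2}{n_0}.
\]
\end{prop}

\section{Numerical studies}\label{sec5}

We take $s=2$ and constant weights. All values below are evaluations of the formulas in Section~\ref{sec3}.

First let $n=16$ and $p=2$, so that $(\lambda_1,\lambda_2)=(5/16,1/16)$. For $5\le m\le10$, Theorem~\ref{thm1} gives $256\,\Pst=6(m-5)/\{(15-m)(m-1)\}$. Table~\ref{tab1} compares this with \eqref{eq:LW}.

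\begin{table}[htbp]
\centering
\caption{Lower bounds for U-type $(16,m,2^2)$ designs.}\label{tab1}
\begin{tabular}{lrrrrrr}
\toprule
$m$ & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
$256\,\PLB$ & $-2.667$ & $-1.480$ & $-0.689$ & $-0.124$ & 0.300 & 0.630\\
$256\,\Pst$ & 0 & 0.133 & 0.250 & 0.367 & 0.500 & 0.667\\
\bottomrule
\end{tabular}
\end{table}

The new bound is attained at $m=5$ by an orthogonal array of strength two, and also at $m=9$ and $m=10$. Write $\oplus$ for addition modulo $2$. For $m=9$, index the runs by pairs $(z,z')$ of even-weight vectors in $\{0,1\}^3$, and take the columns $2(z_i\oplus z'_j)+z_i$ for $1\le i,j\le3$. For $m=10$, index the runs by the even-weight vectors $z\in\{0,1\}^5$, and take the columns $2(z_i\oplus z_j)+z_i$ for $i<j$. In both designs, ${\rm SD}^2(D_{kl})$ is $1/256$ if the two columns share a binary variable, and is zero otherwise. The proportions of such pairs are $4/8$ and $6/9$, in agreement with Table~\ref{tab1}. SOAs of these sizes are known from \citet{HeChengTang18}. Theorem~\ref{thm1} certifies that the two designs are optimal, which \eqref{eq:LW} does not.

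Table~\ref{tab2} evaluates Example~\ref{ex1}. At $\alpha=0.3$, the limiting minimum is five times the earlier bound. For reference, the expectation of $n\Ph$ for a random LHD is $nt_1^2/(n-1)$, which tends to $4/9$.

\begin{table}[htbp]
\centering
\caption{Limits for LHDs with $n=2^p\to\infty$ and $m/n\to\alpha$.}\label{tab2}
\begin{tabular}{lrrrrrr}
\toprule
$\alpha$ & 0.05 & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\
\midrule
$\lim n\PLB$ & $-2.0952$ & $-0.8254$ & $-0.1905$ & 0.0212 & 0.1270 & 0.1905\\
$\lim n\Pst=\lim n\Pmin$ & 0.0057 & 0.0198 & 0.0595 & 0.1058 & 0.1455 & 0.1905\\
\bottomrule
\end{tabular}
\end{table}

\section{Further results}\label{sec6}

\subsection{The two-dimensional projection pattern enumerator}

Let $E_2(D;y)$ be the average over pairs of columns of the stratification pattern enumerator of \citet{TianXu24}. For $0<y<1$, \citet[Corollary~2]{LiuWang26} showed that $E_2(D;y)=1+(1-y)^2\Ph(D)$ when $\omega(i)=(s^2y)^i$ for $i<p$ and $\omega(p)=(s^2y)^p/(1-y)$. These weights give $\lambda_j=y^j/(1-y)$. Hence, for fixed $p$ and $y$, the bound of Theorem~\ref{thm1} applies to $E_2(D;y)-1$ with $\lambda_j=y^j$, and it is asymptotically exact in the sense of Theorem~\ref{thm2} when $s$ is a prime power.

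\subsection{A remark on LHDs with few factors}\label{sec62}

The error in Theorem~\ref{thm2} is additive, and the ratio $\Pmin/\Pst$ need not tend to one when $m/n\to0$. Take $n=s^p$ and constant weights. Then
\[
\tr(T_kT_l)=\sum_{i,j=1}^ps^{-2i-2j}\{\tr(Q_{k,i}Q_{l,j})-1\}.
\]
Here $\tr(Q_{k,i}Q_{l,j})$ is $s^{i+j}/n^2$ times the sum of the squared cell counts of the $s^i\times s^j$ grid, so it is at least $\max(1,s^{i+j}/n)$. The terms with $i+j=p+1$ give $\Pmin\ge(s-1)p/(sn)^2$. On the other hand, $t_1(x)=O(\sqrt x)$, so $\tau=\alpha t_1(\tau)$ implies $t_1(\tau)=O(\alpha)$ and $\Pst=O(m^2/n^3)$. For fixed $s$, the ratio therefore tends to infinity when $m=o(\sqrt{n\log n})$.

\section{Discussion}\label{sec7}

Below the threshold $m/(n-1)=\lambda_1/t_1$, the runs of a design cannot be equidistant in the weighted hierarchical distance. Theorem~\ref{thm1} replaces this target by equidistance under truncated weights, which forces exact stratification at the coarse resolutions. For prime power bases and the weights of Theorem~\ref{thm2}, the resulting bound can be approached at every factor-to-run ratio.

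Three questions remain. First, the bound holds for every $s$, but we have proved asymptotic exactness only for prime powers. Second, our proof uses very large fields and gives no useful rate for $\varepsilon_n$, so smaller constructions would be of practical value. Third, Section~\ref{sec62} shows that other obstructions matter for LHDs with few factors, and we have not determined the order of $\Pmin$ when $m=o(n)$.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proofs of Lemma~\ref{lem1} and Theorem~\ref{thm1}}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Put $\lambda_0=\sum_{i=0}^p\omega(i)s^{-2i}$. The matrix with entries $\sum_i\omega(i)s^{-i}\delta_i(x_{ak},x_{bk})$ is
\[
n\sum_{i=0}^p\omega(i)s^{-2i}Q_{k,i}=\lambda_0J+nT_k.
\]
Since $JT_k=0$, \eqref{eq:SD} becomes ${\rm SD}^2(D_{kl})=\tr(T_kT_l)$. Summing over $k\ne l$ and using $\|T_k\|^2=t_2$ gives \eqref{eq:trace}.
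\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $h(x)=t_1(x)^2-t_2(x)/\alpha$ and $M_x=\sum_{k,j}\min(\lambda_j,x)P_{k,j}$. The matrix $M_x$ has zero row sums and trace $mt_1(x)$. As $\tr(P_{k,i}P_{l,j})=\|P_{k,i}P_{l,j}\|^2\ge0$, the middle expression in \eqref{eq:trace} is nondecreasing in each $\lambda_j\ge0$. Therefore
\begin{equation}\label{eq:key}
m(m-1)\Ph(D)\ \ge\ \|M_x\|^2-mt_2(x)\ =\ \|M_x-\alpha t_1(x)\Pi\|^2+m\alpha h(x).
\end{equation}
Dropping the last squared norm and maximizing over $x$ gives the inequality in (i).

The ratio $t_1(x)/x$ equals $s^p-1$ on $(0,\lambda_p]$ and then decreases strictly to zero. Hence $\tau=0$, $\tau=\lambda_p$ or $\tau>\lambda_p$ according as $\alpha(s^p-1)$ is less than, equal to or greater than one. Also, $\tau<\lambda_1$ if and only if $\alpha t_1<\lambda_1$. The function $h$ is continuous, and away from the points $\lambda_j$,
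\[
h'(x)=2\{t_1(x)-x/\alpha\}\sum_{j:\lambda_j>x}r_j.
\]
Thus $h$ is maximal at $\tau$, is constant on $[\lambda_1,\infty)$, and is strictly decreasing on $[\tau,\lambda_1]$ if $\tau<\lambda_1$. Moreover,
\[
\alpha h(\tau)=\tau t_1(\tau)-t_2(\tau)=\sum_jr_j\lambda_j(\tau-\lambda_j)_+ .
\]
Since $\PLB=\alpha h(\lambda_1)/(m-1)$, parts (i) and (ii) follow.

In (iii) we have $\tau>0$. The distance \eqref{eq:dab} with truncated weights equals $n\{(M_\tau)_{aa}-(M_\tau)_{ab}\}$. As $M_\tau$ has constant diagonal, zero row sums and trace $(n-1)\tau$, these distances are all equal if and only if $M_\tau=\tau\Pi$. By \eqref{eq:key} with $x=\tau$, this condition is necessary for $\Ph(D)=\Pst$.

Conversely, suppose that $M_\tau=\tau\Pi$, and let $\lambda_j\ge\tau$. Then $\tr(P_{k,j}M_\tau)=\tau r_j$, and the summand $\tau P_{k,j}$ of $M_\tau$ already contributes this amount. Hence $P_{k,j}P_{l,i}=0$ for all $l\ne k$ and all $i$. Truncation therefore changes only terms of $\sum_{k\ne l}\tr(T_kT_l)$ that vanish, and \eqref{eq:key} is an equality. It also follows that $Q_{k,j}Q_{l,p}=J/n$, which says that each cell of the $s^j\times s^p$ grid contains $n/s^{j+p}$ runs.
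\end{proof}

\subsection{Two lemmas on characters}

We use two published results. The first is Weil's estimate \citep[Theorem~5.41]{Lidl97}: if $\chi$ is a multiplicative character of $\F_q$ of order $e>1$, and $F$ is a monic polynomial with $N\ge1$ distinct roots that is not an $e$th power, then $|\sum_{\gamma\in\F_q}\chi(F(\gamma))|\le(N-1)\sqrt q$. The second follows from the prime number theorem for arithmetic progressions \citep{Davenport00}: for fixed $N$, the least prime $\ell>x$ with $\ell\equiv1\pmod N$ satisfies $\ell/x\to1$ as $x\to\infty$.

When $q$ is a power of $\pi$ with $q\equiv1\pmod{(\pi-1)e}$, let $C$ be the subgroup of index $e$ in $\F_q^*$. It contains $\F_\pi^*$. Let $R$ be a set of representatives of $C/\F_\pi^*$, so that $|R|=(q-1)/\{(\pi-1)e\}$.

\begin{lemma}\label{lem2}
Fix $e\ge1$, a finite vector space $A$ over $\F_\pi$, and nonzero, pairwise nonproportional vectors $v_1,\ldots,v_N\in A$. For every sufficiently large $q$ as above and any cosets $C_1,\ldots,C_N$ of $C$, there is an injective $\F_\pi$-linear map $\varphi:A\to\F_q$ with $\varphi(v_i)\in C_i$ for all $i$.
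\end{lemma}

\begin{proof}
Extend the list, with arbitrary cosets, so that it meets every one-dimensional subspace of $A$. The conditions $\varphi(v_i)\in C_i$ then imply injectivity. Regard $A$ as a subspace of $\F_q$. This settles the case $e=1$, so let $e>1$.

The elements $b_i=v_i^{\pi-1}$ are distinct, because $v_i/v_{i'}\notin\F_\pi$ for $i\ne i'$. For $\gamma\in\F_q$, the map $\varphi(v)=\gamma v+v^\pi$ is $\F_\pi$-linear and $\varphi(v_i)=v_i(\gamma+b_i)$. Choose $c_i\in v_i^{-1}C_i$ and a character $\chi$ of order $e$, with $\chi(0)=0$. Up to an error of at most $N$, due to the points $\gamma=-b_i$, the number of suitable $\gamma$ is
\[
e^{-N}\sum_{\nu_1,\ldots,\nu_N=0}^{e-1}\ \prod_i\chi(c_i)^{-\nu_i}\sum_{\gamma\in\F_q}\chi\Big(\prod_i(\gamma+b_i)^{\nu_i}\Big).
\]
Weil's estimate applies to every term except $\nu_1=\cdots=\nu_N=0$. The number of suitable $\gamma$ is thus at least $qe^{-N}-(N-1)\sqrt q-N$, which is positive for large $q$.
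\end{proof}

\begin{lemma}\label{lem3}
Let $\ell\equiv1\pmod N$ be prime, and let $\ind:\F_\ell\to\Z_N$ be a discrete logarithm reduced modulo $N$, with $\ind(0)=0$. If $\xi^N=1$, $\xi\ne1$, and $w\ne w'$ in $\F_\ell$, then
\[
\Big|\sum_{h\in\F_\ell}\xi^{\ind(w-h)-\ind(w'-h)}\Big|\le3.
\]
\end{lemma}

\begin{proof}
For $h\notin\{w,w'\}$, the quotient $(w-h)/(w'-h)$ runs once through $\F_\ell\setminus\{0,1\}$. Since $\xi^{\ind(\cdot)}$ is a nontrivial character of $\F_\ell^*$, these terms sum to $-1$. The other two terms have modulus one.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec4}}

Let $\zeta$ be a primitive $\pi$th root of unity. For $x,x'\in\Gamma$, character orthogonality gives $s^i\delta_i(x,x')=1+\sum_{v\ne0,\,j(v)\le i}\zeta^{v\cdot(x-x')}$. Hence, for any balanced column,
\begin{equation}\label{eq:char}
(P_{k,j})_{ab}=\frac1n\sum_{v:\,j(v)=j}\zeta^{v\cdot(x_{ak}-x_{bk})}.
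\end{equation}
For $\theta\in\F_q$, let $E_\theta$ be the $q\times q$ matrix with entries $q^{-1}\zeta^{\Tr\{\theta(z-z')\}}$. These are mutually orthogonal Hermitian projections of rank one, and $\sum_{\theta\ne0}E_\theta$ is the matrix $\Pi$ of order $q$. By \eqref{eq:col} and \eqref{eq:char}, the projection of the column $X_f$ at resolution $j$ is $\sum_{j(v)=j}E_{f(v)}$.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Take $q=n$ and $A=\Gamma^g$, with coordinate inclusions $\iota_1,\ldots,\iota_g$. The vectors $\iota_k(u)$, for $1\le k\le g$ and $u\in\U$, are pairwise nonproportional. Give $\iota_k(u)$ the label $\min(\lambda_{j(u)},x)$. By the hypothesis and Lemma~\ref{lem2}, there is an injective linear map $\varphi:A\to\F_q$ such that the labels of the vectors sent into each coset of $C$ sum to $x$.

Let $D$ have the $g|R|$ columns $X_{c\varphi\iota_k}$, for $c\in R$ and $1\le k\le g$. For fixed $k$ and $u$, the elements $\sigma c\varphi\iota_k(u)$, with $\sigma\in\F_\pi^*$ and $c\in R$, run once through the coset of $\varphi\iota_k(u)$. Therefore $M_x=x\sum_{\theta\ne0}E_\theta=x\Pi$. Taking traces gives $\alpha t_1(x)=x$. As $t_1(x)/x$ is strictly decreasing on $[\lambda_p,\infty)$, we have $x=\tau$. The proof of Theorem~\ref{thm1}(iii) now gives $\Ph(D)=\Pst$. Finally, if $\pi\nmid e$, then $\pi$ is a unit modulo $(\pi-1)e$, so infinitely many powers of $\pi$ satisfy the congruence.
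\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Apply Proposition~\ref{prop1} with $g=\rho$ and $x=\rho\lambda_p$. Every entry with $j<p$ equals $x$ and forms a part by itself. The entries with $j=p$ are grouped $\rho$ at a time. Then $(\pi-1)e=\rho(s^{p-1}-1)+r_p\equiv-\rho\pmod\pi$, so $\pi\nmid e$. The value of $\Pst$ and the last assertion follow from Theorem~\ref{thm1} with $\tau=\rho\lambda_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
Let $L\to\infty$ through the integers. For each $u\in\U$, choose a prime $\ell_u\ge L$ with $\ell_u\equiv1\pmod\pi$ and $\ell_u/L\to\rho_{j(u)}$. Let $\ind_u:\F_{\ell_u}\to\F_\pi$ be as in Lemma~\ref{lem3}, and choose $\hat u\in\Gamma$ with $u\cdot\hat u=1$.

\emph{Step 1: a family of linear maps.} Define
\[
K=\prod_{u\in\U}\F_{\ell_u},\qquad A=\Gamma\oplus\bigoplus_{u\in\U}\ \bigoplus_{h\in\F_{\ell_u}}\Gamma/\langle u\rangle.
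\]
For $k=(k_u)\in K$, let $\iota_k:\Gamma\to A$ be the injective linear map that places $v$ in the first summand, $v+\langle u\rangle$ in the summand indexed by $(u,k_u)$ for each $u$, and zero elsewhere.

For $u,u'\in\U$, the class $u+\langle u'\rangle$ is zero exactly when $u=u'$. Thus $\iota_k(u)$ does not depend on $k_u$, but it determines $u$ and all other coordinates of $k$. The set $S=\{\iota_k(u):k\in K,\,u\in\U\}$ therefore has size
\[
e=\sum_{u\in\U}\ \prod_{u'\ne u}\ell_{u'}\ \equiv\ |\U|=\frac{s^p-1}{\pi-1}\ \equiv\ 1\pmod\pi.
\]
Distinct elements of $S$ are nonproportional, because their first components lie in $\U$. Since $\pi\nmid e$, Lemma~\ref{lem2} provides a power $q$ of $\pi$ and an injective linear map $\varphi:A\to\F_q$ that sends exactly one element of $S$ into each coset of $C$. Consequently, every $\theta\in\F_q^*$ can be written as
\begin{equation}\label{eq:rep}
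\theta=c\,\varphi\iota_k(\sigma u),\qquad c\in R,\quad k\in K,\quad\sigma\in\F_\pi^*,\quad u\in\U,
\end{equation}
where $c$, $\sigma$, $u$ and $(k_{u'})_{u'\ne u}$ are uniquely determined, and $k_u$ is arbitrary.

\emph{Step 2: the design.} Index the $n=qL$ runs by $(z,w)\in\F_q\times\{1,\ldots,L\}$ and the $m=|R||K|$ columns by $(c,k)\in R\times K$. The entry is
\[
X_{c\varphi\iota_k}(z)+Y_k(w)\in\Gamma,\qquad\text{where}\quad Y_k(w)=\sum_{u\in\U}\ind_u(w-k_u)\,\hat u .
\]
Every column is balanced for each fixed $w$, so the design is U-type.

\emph{Step 3: the norm of $M$.} By \eqref{eq:char} and \eqref{eq:rep}, $M=\sum_{\theta\ne0}E_\theta\otimes G_\theta$, where the $L\times L$ matrix $G_\theta$ has entries
\[
(G_\theta)_{ww'}=\frac{\lambda_{j(u)}}{L}\sum_{k_u\in\F_{\ell_u}}\zeta^{\sigma u\cdot\{Y_k(w)-Y_k(w')\}} .
\]
Here $\sigma$, $u$ and the other coordinates of $k$ are those determined by $\theta$. The diagonal entries equal $\lambda_{j(u)}\ell_u/L$. For $w\ne w'$, the terms of $Y_k$ with $u'\ne u$ contribute a factor of modulus one that does not depend on $k_u$. What remains is the sum in Lemma~\ref{lem3} with $\xi=\zeta^\sigma$, so $|(G_\theta)_{ww'}|\le3\lambda_{j(u)}/L$. Hence $\|G_\theta\|^2\le\lambda_{j(u)}^2(\ell_u^2/L+9)$.

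Exactly $(\pi-1)m/\ell_u$ elements $\theta$ are associated with a given $u$ in \eqref{eq:rep}. Since $\|M\|^2=\sum_\theta\|G_\theta\|^2$, we obtain
\[
\frac{\|M\|^2}{m}\le(\pi-1)\sum_{u\in\U}\lambda_{j(u)}^2\Big(\frac{\ell_u}L+\frac9{\ell_u}\Big)\longrightarrow\sum_jr_j\rho_j\lambda_j^2 .
\]
Counting all $\theta$ gives
\[
\frac{(q-1)L}{m}=(\pi-1)\sum_{u\in\U}\frac L{\ell_u}\longrightarrow\sum_j\frac{r_j}{\rho_j}=\frac1\beta.
\]
We may take $q\to\infty$ with $L$, and then $m/n\to\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop3}]
Relabel the levels by reversing their $p$ base-$s$ digits. Then $\delta_i(x,x')=1$ if and only if $x\equiv x'\pmod{s^i}$. For a balanced column, it follows that
\begin{equation}\label{eq:cyc}
n(T_k)_{ab}=\sum_{\xi}\mu_\xi\,\xi^{x_{ak}-x_{bk}},
\end{equation}
where $\xi$ runs over the $s^p$th roots of unity other than $1$, and $\mu_\xi=\lambda_j$ for the least $j$ with $\xi^{s^j}=1$. Note that $\sum_\xi\mu_\xi=t_1$.

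Let $L=\lfloor n/n_0\rfloor$, and let $\ell>L$ be the least prime congruent to $1$ modulo $s^p$. Form an $n\times m_0$ array $(x_{ak})$ from blocks numbered $w=0,\ldots,L$. Blocks $1,\ldots,L$ are copies of $D_0$. Block $0$ is any U-type design on the remaining $n-n_0L$ runs, a number that is divisible by $s^p$ and may be zero. The new design has $m=m_0\ell$ columns $(k,h)$, with $h\in\F_\ell$. Its entry in a run $a$ of block $w$ is $x_{ak}+\ind(w-h)$ modulo $s^p$, where $\ind$ is as in Lemma~\ref{lem3} with $N=s^p$. This design is U-type, and $m/n\to m_0/n_0$.

Apply \eqref{eq:cyc} to the new design. Each diagonal block of $nM$ with $w\ge1$ equals $\ell n_0M(D_0)$. The diagonal block with $w=0$ has fewer than $n_0^2$ entries, each of modulus at most $mt_1$. By Lemma~\ref{lem3}, all other entries have modulus at most $3m_0t_1$. Therefore
\[
\|M\|^2\le L\Big(\frac{\ell n_0}{n}\Big)^2\|M(D_0)\|^2+\Big(\frac{n_0mt_1}{n}\Big)^2+9m_0^2t_1^2 .
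\]
The last two terms are bounded, $\ell n_0/n\to1$ and $L/n\to1/n_0$. Dividing by $n$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}

The lower bound is Theorem~\ref{thm1}. By \eqref{eq:lam}, every vector $\lambda_1>\cdots>\lambda_p>0$ arises from positive weights, so the preceding results apply to all such vectors. Extend these vectors by zeros. If $\sum_jr_j|\lambda_j-\lambda_j'|\to0$, then the corresponding functions $t_1(x)$ and $t_2(x)$ converge uniformly in $x$. Hence $\psi$ is jointly continuous in $\alpha>0$ and in $\lambda$ for this norm. Put $\psi(0)=0$. For finite $p$, $\psi$ vanishes on $[0,1/(s^p-1)]$, so it is also continuous at zero.

\medskip
\emph{Step 1: fixed $p$.} Suppose that $n\to\infty$ and $m/n\to\alpha\in[0,\infty)$. We claim that
\begin{equation}\label{eq:limsup}
\limsup n\Pmin\le\psi(\alpha).
\end{equation}
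Take $\beta>\alpha$ with $\beta\ge1/(s^p-1)$. Then $\tau=\tau(\beta)>0$. Put $\rho_j=\max(1,\tau/\lambda_j)$, so that $\sum_jr_j/\rho_j=t_1(\tau)/\tau=1/\beta$.

Let $D_0$ be a design from the sequence in Proposition~\ref{prop2} with $\beta_0=m_0/n_0>\alpha$. For large $n$, the $n$-run design that Proposition~\ref{prop3} builds from $D_0$ has at least $m$ columns. Its value of $\Ph$ is the average of the values of its $m$-column subdesigns, and so is at least $\Pmin$. By \eqref{eq:trace},
\[
\limsup n\Pmin\le\frac1{\beta_0^2}\Big\{\frac{\|M(D_0)\|^2}{n_0}-\beta_0t_2\Big\}.
\]
Letting $D_0$ run through the sequence gives
\[
\limsup n\Pmin\le\frac1\beta\sum_jr_j\lambda_j^2(\rho_j-1)=\frac1\beta\sum_jr_j\lambda_j(\tau-\lambda_j)_+=\psi(\beta).
\]
Letting $\beta$ decrease to $\max\{\alpha,1/(s^p-1)\}$ proves \eqref{eq:limsup}.

\medskip
\emph{Step 2: $p\to\infty$.} We show that \eqref{eq:limsup} still holds, with $\psi$ computed from $\lambda_j^\infty=\sum_{i\ge j}\omega(i)s^{-2i}$. The summability condition gives
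\[
t_1^\infty=\sum_jr_j\lambda_j^\infty=\sum_{i\ge1}\omega(i)s^{-2i}(s^i-1)<\infty.
\]
Also $\lambda_j\le\lambda_j^\infty$, and $\sum_jr_j(\lambda_j^\infty-\lambda_j)\to0$ as $p\to\infty$.

Fix $p_0$, put $\eta=\sum_{j>p_0}r_j\lambda_j^\infty$, and let $p>p_0$. Choose a U-type $(n,m,s^{p_0})$ design that is optimal for the vector $(\lambda_1^\infty,\ldots,\lambda_{p_0}^\infty)$. Expand each column, independently and uniformly at random, to a balanced $s^p$-level column that collapses to it. Write $T_k=T_k'+T_k''$, where $T_k'$ contains the resolutions $j\le p_0$ and is not random.

The expectation of $T_k''$ is block diagonal with respect to the $s^{p_0}$ coarse levels of column $k$, and is invariant under permutations within each block. It has constant diagonal and zero row sums. Hence
\[
\mathbb{E}\,T_k''=\frac{\tr T_k''}{n-s^{p_0}}\,(I-Q_{k,p_0}),
\]
whose operator norm is at most $\eta/(n-s^{p_0})$. For $k\ne l$, independence and positive semidefiniteness give
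\[
\mathbb{E}\tr(T_kT_l)=\tr(T_k'T_l')+\tr(T_k'\,\mathbb{E}T_l'')+\tr(\mathbb{E}T_k''\,\mathbb{E}T_l)\le\tr(T_k'T_l')+\frac{2t_1^\infty\eta}{n-s^{p_0}}.
\]
Replacing $\lambda_j$ by $\lambda_j^\infty$ does not decrease $\tr(T_k'T_l')$. Step~1 therefore yields
\[
\limsup n\Pmin\le\psi_{p_0}(\alpha)+2t_1^\infty\eta,
\]
where $\psi_{p_0}$ is computed from $(\lambda_1^\infty,\ldots,\lambda_{p_0}^\infty)$. As $p_0\to\infty$, we have $\eta\to0$ and $\psi_{p_0}(\alpha)\to\psi(\alpha)$. This proves \eqref{eq:limsup}.

\medskip
\emph{Step 3: bounded ratios.} In the settings of Steps~1 and~2, $n\Pst\to\psi(\alpha)$. For $\alpha>0$ this follows from continuity, and for $\alpha=0$ from $0\le\Pst\le\Pmin$ and \eqref{eq:limsup}. Hence $n\Pmin\to\psi(\alpha)$ and $n(\Pmin-\Pst)\to0$. Together with \eqref{eq:LW}, this gives the limits in Corollary~\ref{cor1}. Their comparison follows from the formula for $h'$ in the proof of Theorem~\ref{thm1}, which remains valid for $p=\infty$ and $x>0$.

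For $n$ divisible by $s$, let $\varepsilon_n'$ be the maximum of $n(\Pmin-\Pst)$ over $2\le m\le2n$ and all $p$ with $s^p\mid n$. Every sequence of such triples $(n,m,p)$ with $n\to\infty$ has a subsequence along which $m/n$ converges and $p$ is constant or tends to infinity. Therefore $\varepsilon_n'\to0$.

\medskip
\emph{Step 4: large ratios.} If $m\ge n$, then $m/(n-1)>1\ge\lambda_1/t_1$, so $\Pst=\PLB$. By \eqref{eq:trace},
\[
m(m-1)\{\Ph(D)-\Pst\}=\|\Delta(D)\|^2,\qquad\text{where}\quad\Delta(D)=M(D)-\frac{mt_1}{n-1}\Pi .
\]
For $m>2n$, write $m=\sum_im_i$ with $n\le m_i\le2n$. By Step~3, there are designs $D_i$ with $m_i$ columns and $\|\Delta(D_i)\|^2\le2m_i\varepsilon_n'$. Permute the rows of each $D_i$ independently and uniformly at random, and juxtapose the results to form $D$. Then $\Delta(D)$ is the sum of the permuted matrices $\Delta(D_i)$.

The expectation of each permuted matrix is a linear combination of $I$ and $J$ with zero trace and zero row sums, and is therefore zero. Thus $\mathbb{E}\|\Delta(D)\|^2=\sum_i\|\Delta(D_i)\|^2\le2m\varepsilon_n'$, and
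\[
\Pmin-\Pst\le\frac{2\varepsilon_n'}{m-1}\le\frac{4\varepsilon_n'}{m+n}.
\]
For $m\le2n$, Step~3 gives $\Pmin-\Pst\le3\varepsilon_n'/(m+n)$. Theorem~\ref{thm2} follows with $\varepsilon_n=4\varepsilon_n'$. \qed

\end{document}
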